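# Collision Margins of 2-D Directed Formations Based on Bipolar Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract**—In formation control based on bipolar coordinates, each follower keeps the errors of one angle and one logarithmic ratio of distances within prescribed bounds. This work asks how wide a common bound can be if no two of the $n$ agents, neighbors or not, may collide. We optimize over acyclic sensing graphs with two neighbors per follower and unlimited sensing range. For agents evenly spaced along the edges of a fixed connected plane straight-line drawing, the best triangulated graph allows a bound of order $1/n$ if the drawing has a $K_4$ minor. Otherwise it allows a constant bound for point agents, and one of order $1/\ln n$ if a fixed fraction of every desired distance must be kept. Without triangulation, a constant bound is attainable for every such drawing. For a filled square lattice, the best order is $n^{-1/2}$ with triangulation and $1/\ln n$ without it. For point agents, the last order is determined only up to a factor $\ln\ln n$.

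## I. Introduction

Formation control schemes are commonly classified by the variables that the agents sense and regulate [1]. Directed schemes on acyclic minimally persistent graphs [2] are particularly economical, since each follower observes only two agents. Mehdifar, Bechlioulis, Hendrickx, and Dimarogonas [3] took these two agents as the foci of a bipolar coordinate system and applied prescribed performance control (PPC) [4] to both coordinates. On triangulated graphs, their law keeps the errors within user-defined bounds under unknown bounded disturbances, and its followers need only bearings and ratios of distances. Later works treat 3-D formations [5], non-triangulated graphs with relative position measurements [6], and undirected trees in logarithmic coordinates [7].

However, the collision guarantees in [3], [5]–[7] concern neighbors. Two agents may be close in the plane and far apart in the graph, so small errors can accumulate until they meet. The all-pairs guarantee for bearing-based control in [8] is a sufficient condition on position errors, and the scaling laws in [9] concern variances in consensus networks. Neither determines how narrow the bounds on the bipolar errors must be. Since sensor resolution limits these bounds, the answer decides how large a formation a given camera can support.

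In this paper, we call the widest safe bound the *collision margin* and optimize it over the sensing graph. We consider *outlines*, in which agents are evenly spaced along the edges of a fixed connected plane drawing, and filled square lattices. Table I lists the results. "With clearance" means that every distance must stay above a fixed positive fraction of its desired value.

**Table I.** Order of the best margin over acyclic two-neighbor graphs with unlimited sensing range.

| Target | Graphs allowed | Point agents | With clearance |
|---|---|---|---|
| Outline without a $K_4$ minor | triangulated | $1$ | $1/\ln n$ |
| Outline with a $K_4$ minor | triangulated | $1/n$ | $1/n$ |
| Any outline | all | $1$ | $1$ |
| Square lattice | triangulated | $n^{-1/2}$ | $n^{-1/2}$ |
| Square lattice | all | between $\frac{1}{\ln n}$ and $\frac{\ln\ln n}{\ln n}$ | $1/\ln n$ |

For example, with triangulated graphs, one fixed sensor accuracy suffices for any number of point agents on a polygonal wheel with two spokes. With three spokes, no fixed accuracy suffices.

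Our analysis treats the two errors of a follower as one complex number, on which all positions depend holomorphically. Complex descriptions of similar formations appear in [10], and bipolar coordinates are read as complex logarithms in [7]. Two further ingredients come from outside control. Our $K_4$ argument adapts the way Buchin, Rehs, and Scheele [11] find minors in geometric spanners. The logarithmic upper bound for lattices with clearance is deduced from a theorem of Gartland and Ostrovskii [12], which sharpened [13].

The contributions are the following:

- For every target and every acyclic two-neighbor graph, the margin with clearance is determined by one computable gain, up to factors that depend only on the clearance.
- We determine the cost of triangulation for outlines and lattices. Two constructions, the *zipper* and the *backstitch*, attain the constant entries of Table I.
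- We prove that no acyclic two-neighbor graphs give growing lattices a constant margin, even for point agents. This does not follow from [12], since point agents can remain distinct while their distances are distorted without bound.

## II. Problem Formulation

We identify the plane with $\mathbb C$ and write $\iota=\sqrt{-1}$. Consider $n\ge3$ agents with dynamics
$$\dot p_k=u_k+\delta_k(t),\tag{1}$$
where the disturbances $\delta_k$ are bounded and piecewise continuous. The target consists of distinct points $q_1,\dots,q_n$. For $F\in\mathbb C^n$ and $a\neq b$, define the *slope*
$$F[a,b]=\frac{F_a-F_b}{q_a-q_b}.$$
Thus $|p[a,b]|$ is the ratio of an actual distance to its desired value.

**Assumption 1.** In the sensing graph $\mathcal G$, agent 1 follows no agent, agent 2 follows agent 1, and each follower $k\ge3$ follows two distinct agents $i,j<k$.

Assumption 1 holds throughout, and $i,j$ always denote the neighbors of $k$. The graph is *triangulated* if $i$ and $j$ are adjacent for every $k$, as required in [3]. We ignore directions when speaking of paths, cycles, and minors, and we give an edge $ab$ the length $|q_a-q_b|$.

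The bipolar coordinates of follower $k$ are $r_k=\ln(|p_i-p_k|/|p_j-p_k|)$ and the counterclockwise angle $\alpha_k$ from $p_i-p_k$ to $p_j-p_k$. Let $e_{r_k}$ and $e_{\alpha_k}\in(-\pi,\pi]$ be their errors, and put $w_k=e_{r_k}-\iota e_{\alpha_k}$. Then
$$\frac{p_i-p_k}{p_j-p_k}=\frac{q_i-q_k}{q_j-q_k}\,e^{w_k}.$$
Exchanging $i$ and $j$ only changes the sign of $w_k$. With $\lambda_k=(q_k-q_i)/(q_j-q_i)$, solving for $p_k$ gives
$$p_k=(1-\lambda_k)p_i+\lambda_kp_j+\lambda_k(1-\lambda_k)(p_j-p_i)\theta_k,\qquad \theta_k=\frac{e^{w_k}-1}{1+\lambda_k(e^{w_k}-1)}.\tag{2}$$
The errors are invariant under translations, rotations, and scalings. We may therefore normalize $p_1=q_1$ and $p_2=q_2$, and (2) then defines a configuration $p(w)$.

**Definition 1.** Let $0\le\gamma<1$. The *collision margin* $\varepsilon_\gamma$ of $(\mathcal G,q)$ is the largest $\varepsilon\le1$ such that, whenever $\|w\|_\infty<\varepsilon$:

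1. no denominator in (2) vanishes;
2. $|p(w)[a,b]|>\gamma$ for all $a\ne b$.

Its maximum over all numberings of the target points and all graphs is denoted by $\varepsilon^{\rm all}_\gamma$. The corresponding maximum over triangulated graphs is $\varepsilon^{\rm tri}_\gamma$.

Point agents correspond to $\gamma=0$, and clearly $\varepsilon_\gamma\le\varepsilon_0$. We study two families of targets, indexed by an integer $N\ge3$.

- *Outlines.* Fix a connected graph $\Gamma$ with at least one edge, drawn in the plane with straight edges and no crossings. Divide each edge into $N$ equal *elementary intervals*. The target $\Gamma_N$ consists of their endpoints, so $n=\Theta(N)$.
- *Lattices.* The target is $\{x+\iota y: x,y\in\{0,\dots,N\}\}$, so $n=(N+1)^2$.

Below, $c$, $C$, and the constants in $\Theta(\cdot)$ and $O(\cdot)$ are positive and depend at most on $\Gamma$ and $\gamma$.

**Remark 1.** Condition 1 keeps the followers away from infinity. The performance bounds of [3] enforce it by excluding $\alpha_k=0$. The margin is also a sensor specification, since at $p(w)$ sensors with biases $-w_k$ report no error at all.

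## III. Main Results

We first relate the margin to the closed loop and characterize it for a given graph. We then design the graphs and analyze their optimality.

### A. Selection of the Performance Bounds

With a common symmetric performance bound $\rho(t)$, the follower law of [3] reads
$$u_k=-\Phi(e_{r_k})\,\widehat r_k-\Phi(e_{\alpha_k})\,\widehat\alpha_k,\qquad \Phi(x)=\frac{2\rho}{\rho^2-x^2}\ln\frac{\rho+x}{\rho-x},\tag{3}$$
where $\widehat r_k$ and $\widehat\alpha_k$ are the unit vectors of the bipolar basis.

**Lemma 1.** Consider (1) and (3) on a graph that need not be triangulated.

(a) Let agents 1 and 2 have bounded velocities, with $|p_1-p_2|$ bounded above and away from zero. Let $\rho$ be $C^1$ with bounded derivative, $\inf\rho>0$, and $\sqrt2\sup\rho<\varepsilon_\gamma$. If all follower errors start in $(-\rho(0),\rho(0))$, then they stay in $(-\rho(t),\rho(t))$, the inputs (3) are bounded, and $|p[a,b]|>\gamma|p[1,2]|$ for all $a\neq b$ and $t\ge0$.

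(b) Let agents 1 and 2 be at rest. Let $\rho\in(\varepsilon_\gamma,1]$ be a constant such that condition 1 of Definition 1 holds for $\|w\|_\infty<\rho$. Then some bounded disturbance drives the agents in finite time from $q$ to a configuration with $|p[a,b]|=\gamma$ for some pair.

*Proof:* See Appendix A. ∎

### B. Characterization of the Margin

Linearizing (2) at $w=0$ gives the recursion
$$V_1=V_2=0,\qquad V_k=(1-\lambda_k)V_i+\lambda_kV_j+\lambda_k(1-\lambda_k)(q_j-q_i)y_k,\tag{4}$$
with inputs $y_k\in\mathbb C$. In terms of slopes,
$$V[k,i]=V[i,j]+(1-\lambda_k)y_k,\qquad V[k,j]=V[i,j]-\lambda_ky_k.\tag{5}$$
Write $V=\sum_ky_kv^k$, and note that $v^k_a=0$ for $a<k$. Define the *gain*
$$\kappa=\max_{a\ne b}\sum_k|v^k[a,b]|,$$
which is the largest modulus of a slope of $V$ when $\|y\|_\infty\le1$.

By (5), $y_k=\phi_k(V)$, where $\phi_k(F)=F[k,i]-F[k,j]$. Hence every $F\in\mathbb C^n$ has the expansion
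$$F_a=F_1+F[1,2](q_a-q_1)+\sum_k\phi_k(F)\,v^k_a.\tag{6}$$

**Theorem 1.** For every target and every graph under Assumption 1,
$$\varepsilon_\gamma\ge\frac{1-\gamma}{8\kappa}\quad(0\le\gamma<1),\qquad\quad \varepsilon_\gamma\le\frac{2\ln(1/\gamma)}{\kappa}\quad(0<\gamma<1).\tag{7}$$
Moreover, for distinct agents $a,b,b'$,
$$\sum_k\big|v^k[a,b]-v^k[a,b']\big|\le\frac2{\varepsilon_0}\left(5+\Big|\ln\frac{|q_a-q_b|}{|q_a-q_{b'}|}\Big|\right),\tag{8}$$
and the shortest-path distance in $\mathcal G$ satisfies
$$d_{\mathcal G}(a,b)\le\frac4{\varepsilon_0}|q_a-q_b|.\tag{9}$$

*Proof:* See Appendix B. ∎

### C. Sensing Graph Design

In the following constructions, agents are numbered in the order of their introduction. The second and third fill an edge of $\Gamma$ whose endpoints are already present. We name its points $0,\dots,N$ from left to right.

*1) Star:* Agents 1 and 2 are two target points at maximum distance. All other agents follow them.

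*2) Zipper:* Start from the chord $(l,r)=(0,N)$. While $r-l\ge2$, introduce $l+1$ and $r-1$ alternately, beginning on the left. Each new agent follows $l$ and $r$, and then replaces the end of the chord on its own side. If $0$ and $N$ are adjacent, this preserves triangulation.

*3) Backstitch:* For $m=1,\dots,\lfloor(N-1)/2\rfloor$, first let $2m$ follow $\max(2m-3,0)$ and $N$, and then let $2m-1$ follow $0$ and $2m$. If $N$ is even, finally let $N-1$ follow $N-2$ and $N$. The construction thus takes three steps toward $N$ and one step back toward $0$. This overcorrects the accumulated error enough for the chain to close at $N$.

*4) Refinement:* This is a Faber–Schauder subdivision of the lattice. Let $X_l=\{\lfloor xN/2^l\rfloor:x=0,\dots,2^l\}$ for $0\le l\le\lceil\log_2N\rceil$, and start with a star on the four corners. To pass from $X_{l-1}^2$ to $X_l^2$, let each new point on an old row follow the nearest old points to its left and right. Then let each point on a new row follow the points directly below and above it on the nearest old rows.

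### D. Margin Analysis

**Theorem 2.** Fix $\Gamma$ and $\gamma\in[0,1)$. For the outlines $\Gamma_N$:

(a) $\varepsilon_\gamma^{\rm all}=\Theta(1)$.

(b) If $\Gamma$ has a $K_4$ minor, then $\varepsilon_\gamma^{\rm tri}=\Theta(1/N)$. The upper bound $C/N$ remains valid if any number of auxiliary agents is added anywhere.

(c) If $\Gamma$ has no $K_4$ minor, then $\varepsilon_0^{\rm tri}=\Theta(1)$, whereas $\varepsilon_\gamma^{\rm tri}=\Theta(1/\ln N)$ for $\gamma>0$.

*Proof:* See Appendix C. The three lower bounds use the backstitch, the star, and the zipper, respectively. The upper bounds in (b) and (c) combine (9) with the structure of triangulated graphs. ∎

**Theorem 3.** Fix $\gamma\in[0,1)$. For the lattices:

(a) $\varepsilon_\gamma^{\rm tri}=\Theta(n^{-1/2})$.

(b) If $\gamma>0$, then $\varepsilon_\gamma^{\rm all}=\Theta(1/\ln n)$.

(c) $c/\ln n\le\varepsilon_0^{\rm all}\le C\ln\ln n/\ln n$.

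*Proof:* See Appendix D. For (c), we use that the responses $v^k$ must reproduce a shear in every small square, although each of them vanishes at all earlier agents. Meeting both requirements costs a fixed amount of distortion in each of many ranges of scales, and (8) bounds the total cost. ∎

**Remark 2.** For non-triangulated graphs, Lemma 1 guarantees formation keeping from small initial errors. We do not claim the almost global convergence obtained in [3] for triangulated graphs. Our designs also use long sensing links, and occlusions are not modeled.

## IV. An Illustrative Example

Consider $N+1$ equally spaced agents on a line, with $N=2^m\ge4$ and agents 1 and 2 at the ends.

A natural design is repeated bisection, in which each midpoint follows the ends of its interval. Apply (8) to the central agent and the two agents next to it. The central agent contributes $1$ to the sum, and each of its $2(m-1)$ followers contributes $1/2$. Hence $\varepsilon_0\le10/\log_2N$.

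The zipper has depth $N-1$ instead of $\log_2N$, yet (11) below gives it $\varepsilon_0\ge1/107$ for every $N$. The backstitch has $\kappa\le21$, so it keeps all distances above half of their desired values whenever $\|w\|_\infty<1/336$. By Theorem 2(c), no triangulated design has such a guarantee uniformly in $N$. These constants have not been optimized.

## V. Conclusions

We determined how the admissible bipolar errors scale with the number of agents for outlines and square lattices. With triangulated graphs, an outline of point agents has a size-independent margin exactly when its drawing has no $K_4$ minor. Dropping triangulation gives every outline such a margin with the same number of links, while lattices admit none. The factor $\ln\ln n$ in Theorem 3(c) remains open, as do the corresponding questions for limited sensing range and for the 3-D scheme of [5].

## Appendix A: Proof of Lemma 1

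(a) We argue by induction on $k$. Suppose that the earlier agents have bounded velocities and satisfy their error bounds for all time. Consider the maximal interval on which agent $k$ satisfies its bounds.

On this interval, the normalized positions of agents $1,\dots,k$ are components of $p(w)$ for some $w$ in the compact set $\|w\|_\infty\le\sqrt2\sup\rho<\varepsilon_\gamma$. Their mutual distances therefore have positive upper and lower bounds that do not depend on the interval. The same is true of the modulus of
$$g_k=\frac{\partial w_k}{\partial p_k}=\frac{p_i-p_j}{(p_i-p_k)(p_j-p_k)}.$$
Since $\widehat r_k=\bar g_k/|g_k|$ and $\widehat\alpha_k=-\iota\widehat r_k$, each $x\in\{e_{r_k},e_{\alpha_k}\}$ satisfies
$$\frac{d}{dt}\frac x\rho=-\frac{|g_k|}{\rho}\Phi(x)+(\text{a uniformly bounded term}).$$
The function $\Phi(x)$ has the sign of $x$ and diverges uniformly as $|x|/\rho\to1$. Thus $|x|/\rho$ stays below a constant smaller than one. It follows that $u_k$ is bounded and the interval is $[0,\infty)$. The distance bound follows from Definition 1.

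(b) Some $w$ with $\|w\|_\infty<\rho$ violates condition 2. Follow the path $t\mapsto p(tw)$ until this condition first fails, which happens at some $t\le1$. Along the path, $\dot p$ and the inputs (3) are bounded, so we may take $\delta_k=\dot p_k-u_k$. ∎

## Appendix B: Proof of Theorem 1

*Lower bound in (7).* By (5), $\kappa\ge\max(|\lambda_k|,|1-\lambda_k|)\ge1/2$. Let $\|w\|_\infty<\varepsilon=(1-\gamma)/(8\kappa)\le1/4$. Then $|e^{w_k}-1|\le8\varepsilon/7$ and $|\lambda_k(e^{w_k}-1)|\le1/7$. Hence the denominators in (2) are nonzero and $|\theta_k|\le2\varepsilon$.

The displacement $V=p(w)-q$ solves (4) exactly, with $y_k=\theta_k(1+V[i,j])$. If $|y_l|\le4\varepsilon$ for all $l<k$, then $|V[i,j]|\le4\varepsilon\kappa\le1/2$, and so $|y_k|\le3\varepsilon$. By induction, $\|y\|_\infty\le4\varepsilon$. Therefore $|p(w)[a,b]|\ge1-4\varepsilon\kappa=(1+\gamma)/2>\gamma$.

*Upper bound in (7).* Fix $a,b$ and $\|y\|_\infty\le1$. The function $f(\tau)=\log\big(p(\tau\varepsilon_\gamma y)[a,b]\big)$, with $f(0)=0$, is holomorphic in the unit disc and has $\operatorname{Re}f>\ln\gamma$. Carathéodory's inequality gives $|f'(0)|\le2\ln(1/\gamma)$. Since $f'(0)=\varepsilon_\gamma\sum_ky_kv^k[a,b]$, it remains to maximize over $y$, $a$, and $b$.

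*Inequality (8).* We use Landau's theorem in the form of [14]: a function $f$ that is holomorphic in the unit disc and omits $0$ and $1$ satisfies
$$|f'(0)|\le2|f(0)|\big(\big|\ln|f(0)|\big|+A\big),\qquad A=4.37\ldots$$
Apply it to $f=(p_a-p_b)/(p_a-p_{b'})$ with $p=p(\tau\varepsilon_0y)$. This function omits $0$ and $1$ because the three agents remain distinct. We have $f'(0)/f(0)=\varepsilon_0\sum_ky_k(v^k[a,b]-v^k[a,b'])$, and maximizing over $y$ gives (8).

*Inequality (9).* Let $D=d_{\mathcal G}(a,b)/|q_a-q_b|$. Since $\varepsilon_0\le1$, we may assume $D>4$. Define
$$p_x=q_x-(q_b-q_a)\,\frac{d_{\mathcal G}(a,x)}{d_{\mathcal G}(a,b)}.$$
Then $p_a=p_b$, while the slope of $p$ on every edge is within $1/D$ of one. Hence $|w_k|=|\log p[k,i]-\log p[k,j]|\le4/D$. Agents 1 and 2 are adjacent, so $p_1\neq p_2$ and $p$ can be normalized. Thus $\varepsilon_0\le4/D$. ∎

## Appendix C: Proof of Theorem 2

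Let $h=\Theta(1/N)$ be the length of the longest elementary interval. Any two points of $\Gamma$ are joined within $\Gamma$ by a path of length at most $C$ times their distance. To bound $\kappa$ up to a constant, it therefore suffices to bound slopes on elementary intervals.

### Part (a)

Use a star on the vertices of $\Gamma$ and a backstitch on each edge. Let $\|y\|_\infty\le1$. The slopes of $V$ between vertices of $\Gamma$ are at most $C$.

On one edge, rescale the points to $0,\dots,N$ and subtract from $V$ the affine function with the same end values. This preserves the recursion in (4) and makes $V_0=V_N=0$. The input term of an agent lying between its neighbors is at most its distance to the nearer one. Thus $|V_2|\le2$, $|V_{2m-1}|\le|V_{2m}|+1$, and
$$|V_{2m}|\le\frac{N-2m}{N-2m+3}|V_{2m-3}|+3\qquad(m\ge2).$$
Induction on $m$ gives
$$|V_{2m}|\le4\min(m-1,\,N-2m)+3,\qquad|V_{2m-1}|\le4\min(m,\,N-2m+1).\tag{10}$$
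By (5) and (10),
$$|V[2m-1,2m]|\le|V[0,2m]|+1\le3,\qquad |V[2m-3,2m]|\le|V[2m-3,N]|+1\le5,$$
where $m\ge2$ in the second inequality. Passing from $2m-1$ through $2m$ and $2m-3$ to $2m-2$ gives $|V_{2m-1}-V_{2m-2}|\le3+15+3=21$. By (5) and (10), the remaining intervals at the two ends have slopes at most $7$.

Hence $\kappa\le C$, and (7) gives $c\le\varepsilon^{\rm all}_\gamma\le1$.

### Part (b)

In the star, $|\lambda_k|,|1-\lambda_k|\le1$. Thus $|V_k|\le|q_1-q_2|$ for $\|y\|_\infty\le1$, and $\kappa\le CN$. The lower bound follows from (7).

For the upper bound and for part (c), we use three standard facts [15, Sections 1.7 and 7.3]:

- A graph with a $K_4$ minor contains a subdivision of $K_4$.
- Triangulated graphs in our sense (2-trees) have no $K_4$ minor.
- Every graph with at least two vertices and no $K_4$ minor is a spanning subgraph of a 2-tree.

Cut a subdivision of $K_4$ in $\Gamma$ into ten compact connected pieces: small neighborhoods $B_1,\dots,B_4$ of the branch vertices, and six arcs $A_{xy}$ joining $B_x$ to $B_y$. The only intersections are those of $A_{xy}$ with $B_x$ and $B_y$. Let $3\eta>0$ be the least distance between disjoint pieces. It does not depend on $N$.

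Let $\mathcal G$ be a triangulated graph on any target containing $\Gamma_N$. For each piece, take the elementary intervals that meet it, and replace each interval by a shortest path of $\mathcal G$ between its ends. By (9), this gives a connected subgraph lying within distance $h+4h/\varepsilon_0\le5h/\varepsilon_0$ of the piece.

If $5h/\varepsilon_0\le\eta$, two of these subgraphs intersect exactly when the corresponding pieces do. The four subgraphs obtained from the $B_x$ are then the branch sets of a $K_4$ minor, joined by paths in the other six. This is impossible, so $\varepsilon_\gamma\le\varepsilon_0<5h/\eta\le C/N$.

### Part (c)

Extend $\Gamma$ to a fixed 2-tree on its vertices, and put a zipper on each edge of $\Gamma$. The resulting graph is triangulated.

*Phase I: Lower bound with clearance.* Consider an agent inserted into a chord spanning $d$ intervals, and let $i$ be the end that it replaces. Then $\lambda_k=1/d$. By (5), the slope of $V$ on the chord changes by at most $1/d$, and the slope on the interval cut off differs from that on the old chord by at most $1$. Hence $\kappa\le C\ln N$, and (7) applies.

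*Phase II: Lower bound for point agents.* Let $\|w\|_\infty<\varepsilon\le1/8$. For the zipper agents, $0<\lambda_k<1$, so the denominators in (2) are nonzero and $|\theta_k|\le2\varepsilon$.

Fix an edge of $\Gamma$. Let $S_d$ be the slope of $p(w)$ on the chord spanning $d$ intervals. Give the label $d$ to the interval cut off from this chord, and let $\sigma_d$ be its slope. The last interval has label $1$ and slope $\sigma_1=S_1$. For $\varepsilon$ below a constant, $S_N\neq0$. By (2),
$$S_{d-1}=S_d(1-\theta_k/d),\qquad\sigma_d=S_d\big(1+(1-1/d)\theta_k\big).$$
Since $|\log(1+x)|\le2|x|$ for $|x|\le1/2$, the ratio $\sigma_d/S_M$ has a logarithm of modulus at most $4\varepsilon\ln(eM/d)$ whenever $d\le M$. By concavity of $x\mapsto x^{8\varepsilon}$,
$$|\sigma_d/S_M-1|\le(eM/d)^{4\varepsilon}-1\le8\varepsilon\sqrt{eM/d}.$$

Take two agents $a,b$ on the edge. Let $\mathcal D$ be the set of labels of the intervals between them, and let $M=\max\mathcal D$. We claim that the average of $\sqrt{M/d}$ over $\mathcal D$ is at most $8$. This is clear if all labels in $\mathcal D$ are at least $M/2$. Otherwise $|\mathcal D|\ge M/4$, because adjacent labels differ by at most two, and the claim follows from $\sum_{d\le M}\sqrt{M/d}\le2M$. As $p[a,b]$ is the average of $\sigma_d$ over $\mathcal D$, we obtain
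$$|p[a,b]/S_M-1|\le64\sqrt e\,\varepsilon<106\,\varepsilon.\tag{11}$$
Thus agents on the same edge are distinct when $\varepsilon\le1/107$.

If $a$ or $b$ is an endpoint of the edge, then $M\ge N-1$, and (11) gives $p[a,b]=S_N(1+O(\varepsilon))$. Hence all agents of the edge lie in a rhombus whose diagonal joins the actual endpoints and whose angles there are $O(\varepsilon)$. The vertices of $\Gamma$ move by $O(\varepsilon)$. For $\varepsilon$ below a constant depending only on $\Gamma$, rhombi of different edges therefore meet only at a common endpoint. This proves $\varepsilon_0^{\rm tri}\ge c$.

*Phase III: Upper bound with clearance.* Let $\mathcal G$ be any triangulated graph on $\Gamma_N$, and put $\ell=32\kappa h$. By (7) and (9), the ends of each elementary interval are joined by a path of length at most $\ell$. So the edges of length at most $\ell$, which we call *short*, connect all agents.

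Let $E_0$ be a longest edge, with length $L_0$. For $F_a=q_a^2$ we have $|\phi_k(F)|=|q_i-q_j|\le L_0$ and $F[a,b]-F[a,b']=q_b-q_{b'}$. Thus (6) gives $\operatorname{diam}\Gamma\le2\kappa L_0$, and
$$L_0/\ell\ge cN/\kappa^2.\tag{12}$$

We next show that $\ln(L_0/\ell)\le4\kappa$, for which we may assume $L_0>\ell$. The highest-numbered vertex of a cycle follows its two neighbors on that cycle. Hence every triangle consists of a follower and its neighbors, and every longer cycle has a chord. Consequently, each edge of a cycle forms a triangle with another vertex of the cycle: take a shortest cycle through that edge on the same vertices.

Join the ends of $E_0$ by a simple path of short edges. Some inner vertex of this path forms a triangle with $E_0$. Let $E_1$ be the longer of the other two sides, and keep only the subpath joining its ends. Repeat until a short edge $E_m$ is reached. The subpaths shrink strictly, so the process terminates and the triangles are distinct.

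Let $L_s$ be the length of $E_s$, and let $k$ be the follower of the $s$th triangle. By (5), the slopes of $V$ on $E_s$ and $E_{s-1}$ differ by $\beta_sy_k$, where $|\beta_s|$ is the length of the third side divided by $|q_i-q_j|$. If $L_s<L_{s-1}$, then $E_{s-1}$ is the longest side and $L_s\ge L_{s-1}/2$. The triangle inequality then gives
$$|\beta_s|\ge1-\frac{L_s}{L_{s-1}}\ge\frac12\ln\frac{L_{s-1}}{L_s}.$$
The bound $|\beta_s|\ge\frac12\ln(L_{s-1}/L_s)$ is trivial when $L_s\ge L_{s-1}$. Choosing unit inputs that align the terms $\beta_sy_k$ yields
$$2\kappa\ge\sum_s|\beta_s|\ge\tfrac12\ln(L_0/\ell).$$
Together with (12), this gives $\kappa^2e^{4\kappa}\ge cN$. Hence $\kappa\ge c\ln N$, and (7) completes the proof. ∎

## Appendix D: Proof of Theorem 3

### Part (a)

As in Appendix C, the star has $\kappa\le CN$. For the upper bound, let $\Gamma$ be a square together with its two midlines, which has a $K_4$ minor. For $N\ge6$, the lattice contains a scaled copy of $\Gamma_{\lfloor N/2\rfloor}$. Theorem 2(b) therefore gives $\varepsilon^{\rm tri}_\gamma\le C/N$.

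### Lower bounds in parts (b) and (c)

Use the refinement, let $\|y\|_\infty\le1$, and interpolate $V$ bilinearly on each grid $X_l^2$. With $s=N/2^l$, the gaps of $X_l$ lie in $[s/2,2s]$.

If the inputs of level $l\ge1$ vanish, the interpolants of levels $l-1$ and $l$ coincide. Each input term of level $l$ is at most a quarter of an old gap, hence at most $s$. In general, the two interpolants therefore differ by at most $2s$ at the nodes, and the partial derivatives of their difference are at most $8$. The interpolant of level $0$ satisfies the same derivative bound. Summing over the levels gives $\kappa\le12(1+\lceil\log_2N\rceil)$, and (7) applies.

### Upper bound in part (b)

For real vectors $\nu$ on the lattice with zero sum, let $\|\nu\|$ be the maximum of $\langle\nu,F\rangle=\sum_a\nu_aF_a$ over real 1-Lipschitz functions $F$. By [12], every linear embedding of this normed space into $\ell_1$ has distortion at least $c\ln N$.

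Define $T\nu=(\langle\nu,q\rangle,\langle\nu,v^3\rangle,\dots,\langle\nu,v^n\rangle)$. Any combination of $q,v^3,\dots,v^n$ with unimodular coefficients is $(1+\kappa)$-Lipschitz, so $\|T\nu\|_1\le(1+\kappa)\|\nu\|$. For 1-Lipschitz $F$ we have $|\phi_k(F)|\le2$, so (6) gives $\|\nu\|\le2\|T\nu\|_1$. Separating real and imaginary parts costs a factor $\sqrt2$. Hence $\kappa\ge c\ln N$, and (7) applies.

### Upper bound in part (c)

Fix any graph and put $K=1/\varepsilon_0\ge1$. We may assume that $N$ is large and $K\le\ln N$. All constants below are absolute, and integrals are taken with respect to area in the variable $\zeta$. Let
$$\Omega=[0,N]^2,\qquad\Omega'=[N/4,3N/4]^2,\qquad\Omega''=[N/3,2N/3]^2.$$

*Phase I: Consequences of safety and acyclicity.* Cut each unit square along a diagonal, and extend each $v^k$ piecewise linearly to $\Omega$. Let $\bar\partial=(\partial_x+\iota\partial_y)/2$. On a triangle with horizontal leg $ab$ and vertical leg $ab'$,
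$$\bar\partial v^k=\tfrac12\big(v^k[a,b]-v^k[a,b']\big).$$
Thus (8) gives $\sum_k|\bar\partial v^k|\le5K$. Taking $a=1$ and $b'=2$ in (8) also gives $\sum_k|v^k|\le CKN\ln N$.

Choose a $(4/N)$-Lipschitz cutoff $\chi$ with values in $[0,1]$ that equals one on $\Omega'$ and vanishes outside $\Omega$. Put $\mu_k=\bar\partial(\chi v^k)$. Almost everywhere,
$$\sum_k|\mu_k|\le5K\ \text{ on }\Omega',\qquad\sum_k|\mu_k|\le CK\ln N\ \text{ on }\Omega.\tag{13}$$
A compactly supported Lipschitz function $f$ satisfies the Cauchy–Pompeiu formula $\pi f(z)=\int\bar\partial f(\zeta)/(z-\zeta)$. Since $v^k$ vanishes at earlier agents,
$$\int\frac{\mu_k(\zeta)}{q_a-\zeta}=0\qquad(a<k).\tag{14}$$

Let $\Lambda$ be a positive multiple of four, to be chosen later. Fix an integer $m\ge1$ such that $s=\Lambda^m$ and $R=\Lambda s$ satisfy $R\le\sqrt N$. Define
$$d_k(\zeta)=|\zeta-q_k|,\qquad W^m_k=\min(d_k/s,\ 1,\ R/d_k).$$

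*Phase II: Reproducing a shear.* A *cell* is a half-open square $Q\subset\Omega''$ of side $s$ with integer corners. Let $z_Q$ be its center and $Q'$ the concentric square of side $s/2$, which also has integer corners. Choose two functions:

- a $C$-Lipschitz function $F$, with $|F|\le Cs$, that equals $\overline{z-z_Q}$ on $Q'$ and vanishes outside $Q$;
- the pyramid $\psi$ of height one over $Q'$, which is $(4/s)$-Lipschitz and has integral $s^2/12$.

Apply (6) to the lattice values of $F$, interpolate, and apply $\bar\partial$. This gives $1=\sum_k\phi_k(F)\mu_k$ on $Q'$, where $|\phi_k(F)|\le C$.

Suppose that $q_k\notin Q$ and $\zeta\in Q'$, so that $d_k\ge s/4$. The slope $F[k,i]$ vanishes unless $q_i\in Q$. In that case, $|F[k,i]|\le C\min(1,s/|q_i-q_k|)$ and $d_k\le|q_i-q_k|+2s$. The same holds for $j$. Hence $|\phi_k(F)|\le Cs/d_k\le CW^m_k$. Integrating the identity against $\psi$ therefore gives
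$$s^2\le C\sum_{k:\,q_k\in Q}\Big|\int\psi\mu_k\Big|+C\sum_k\int_QW^m_k|\mu_k|.\tag{15}$$

*Phase III: Cancellation at earlier agents.* A *block* is a square $B\subset\Omega''$ of side $R$ made of $\Lambda^2$ cells. Mark the lowest-numbered agent in each of its cells, and let $\mathcal S$ consist of the $\Lambda^2/2$ lowest-numbered marked agents. Call the cells without a member of $\mathcal S$ *late*. Every agent in a late cell comes after every member of $\mathcal S$.

Write
$$P(\zeta)=\frac1{|\mathcal S|}\sum_{a\in\mathcal S}\frac1{|q_a-\zeta|}=P_1+P_2,$$
where $P_2$ collects the terms with $|q_a-\zeta|<s$. Then $\int P_2\le2\pi s$, and $P_2$ is supported in $\Omega'$.

For an integer $l\ge1$, the annulus $ls\le|z-\zeta|<(l+1)s$ meets at most $Cl$ cells, so it contains at most $Cl$ points of $\mathcal S$. Summing over $l<\Lambda$, and bounding the other terms by $1/R$, gives $P_1\le C/R$. If $q_k\in B$ and $d_k\ge3R$, then also $P_1\le2/d_k$. Thus
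$$P_1\le\frac{C}{R+d_k}\qquad(q_k\in B).\tag{16}$$

For a follower $k$ in a late cell $Q$, define
$$H_k(\zeta)=\frac1{|\mathcal S|}\sum_{a\in\mathcal S}\frac{q_a-q_k}{q_a-\zeta}.$$
Then $|H_k-1|\le d_kP$ and $|H_k|\le2RP$. By (14), $\int H_k\mu_k=0$, so we may replace $\psi$ by $\psi-\psi(q_k)H_k$ in the $k$th term of the first sum in (15). We claim that
$$|\psi-\psi(q_k)H_k|\le CW^m_k+2RP_2.$$
If $d_k\le s$, the left side is at most $4d_k/s+d_kP$. If $d_k>s$, it is at most $\psi+2RP$, and $\psi=0$ when $d_k>2s$. In both cases the claim follows from (16).

Summing (15) over the late cells, and using (13) for the term containing $P_2$, we obtain
$$\frac{R^2}2\le C\sum_{k:\,q_k\in B}\int W^m_k|\mu_k|+C\sum_k\int_BW^m_k|\mu_k|+C_1KRs.\tag{17}$$
These constants do not depend on $\Lambda$. We now let $\Lambda$ be the least multiple of four with $\Lambda\ge4C_1K$. The last term of (17) is then at most $R^2/4$, and $\Lambda\le C\ln N$.

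*Phase IV: Summation over blocks and scales.* Sum (17) over disjoint blocks of total area at least $N^2/10$. If $q_k\in\Omega''$ and $\zeta\notin\Omega'$, then $W_k^m\le12/\sqrt N$. By (13), the integrals outside $\Omega'$ therefore contribute at most $CN^{3/2}\ln^2N$. For large $N$, this leaves
$$cN^2\le\int_{\Omega'}\sum_kW^m_k|\mu_k|.\tag{18}$$

Inequality (18) holds for $m=1,\dots,M$, where $M=\lfloor\ln N/(2\ln\Lambda)\rfloor-1$. For fixed $k$ and $\zeta$, the weights decay geometrically on both sides of the index with $\Lambda^m\le d_k<\Lambda^{m+1}$, so $\sum_mW^m_k\le4$. Summing (18) over $m$ and applying (13) gives $M\le CK$. Since $\Lambda\le C\ln N$, we conclude that
$$\frac1{\varepsilon_0}=K\ge c\,\frac{\ln N}{\ln\ln N}.\qquad∎$$
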